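\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\E{\mathbb E}
\newcommand\Pp{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\D{\mathrm D}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\Var{\operatorname{Var}}
\newcommand\dist{\operatorname{dist}}
\newcommand\diag{\operatorname{diag}}
\newcommand\eps{\varepsilon}
\newcommand\lz{\lozenge}

\title{Strong linear plus chaos equivalents for\\ deep profiled Pennington-Worah matrices}
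\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the whole spectrum, outliers included, of the entry-wise centered Pennington-Worah matrices $d^{-1/2}h[\{WX/\sqrt d\}]$ and of their iterates of any fixed depth. The entries of the weights and of the data are independent and centered, with bounded moments of all orders. Their variance profiles are arbitrary when $d$ is of the order of the dimension $N$. We also allow any $d$ larger than all powers of $\log N$, under a tail condition, if the profiles and their successive products have $O(d)$ non-zero entries per row and column. The function $h$ is smooth with polynomially bounded derivatives, or merely Lipschitz for Gaussian weights and non-degenerate variances.

We construct an explicit Gaussian model such that symmetric polynomials in the two families of matrices have asymptotically the same spectrum, with the same multiplicities up to a factor $1+o(1)$. For one layer and an odd polynomial, this proves that the deformation proposed by Dabo and Male governs the outliers. For band profiles, we exhibit a full interval of outliers. The main tool is a non-asymptotic universality theorem for matrices whose rows are independent Lipschitz images of Gaussian vectors.
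\end{abstract}

\noindent Primary 60B20, 46L54; Keywords: Large Random Matrices, Strong Convergence, Outliers.

\medskip
\noindent{\bf Notations:} We write $A^t$ for the transpose, $A\circ B$ and $A^{\circ p}$ for entry-wise products and powers, and $f[\{A\}]$ or $f[\{A,B\}]$ for the entry-wise evaluation of a function of one or two variables. The operator, Hilbert-Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. Rows of matrices are regarded as column vectors. All matrix dimensions are at most $N$, a parameter that tends to infinity. The letter $\xi$ stands for a standard real Gaussian variable.

\section{Introduction}

The following matrices describe one layer of a neural network with random weights $W$ and random data $X$.

\begin{definition}
Let $W$ and $X$ be real random matrices of sizes $N_1\times N_0$ and $N_0\times n$, let $h:\R\to\R$ and $d>0$. The associated \emph{Pennington-Worah matrix} is
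$$Y(h)=\frac1{\sqrt d}\,h\Big[\Big\{\frac{WX}{\sqrt d}\Big\}\Big].$$
\end{definition}

In the classical regime, $d=N_0$, the three sizes are proportional and the entries are i.i.d. The limiting eigenvalue distribution of $YY^t$ was found in \cite{PW,LLC,BP21}. Sandrine P\'ech\'e \cite{Pec} observed that it is unchanged if $Y$ is replaced by a linear combination of $WX$ and an independent Gaussian matrix. This is the \emph{linear plus chaos} phenomenon. Lucas Benigni and Sandrine P\'ech\'e \cite{BP22} then showed that, for analytic $h$ and vanishing third moments, an additional matrix of rank two accounts for the largest eigenvalue.

More is known for i.i.d. Gaussian weights. Fan and Wang \cite{FW} obtain the limiting distribution for several layers. Wang, Wu and Fan \cite{WWF} follow spikes through the layers under the assumption $\E h''(\xi)=0$, which prevents the network from creating its own outliers. Cranston, Wang, Kemp and Mahoney \cite{CWKM} describe these outliers for one layer.

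Issa Dabo and Camille Male \cite{DM} let the variances depend on the entry. For one layer and odd polynomials, they obtain an equivalent in traffic distribution made of a linear part, of one noise for each Hermite degree, and of a deterministic deformation driven by third moments. They point out that their method proposes this deformation without proving that it gives the outliers. We address three questions raised by their work.
\begin{enumerate}
\item {\bf Outliers in the presence of profiles.} Does the profiled equivalent describe the whole spectrum? We prove that it does, without any convergence assumption on the profiles. The deformation need not have bounded rank, and the outliers can fill an interval (Example \ref{ex:band}).
\item {\bf Joint behavior of the noises.} Do the noises remain independent from the point of view of operator norms? We compare all symmetric polynomials in the weights, in the matrices $Y(h)$ for several $h$, and in arbitrary bounded deterministic matrices.
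\item {\bf Depth and sparsity.} Does the phenomenon survive iteration, even parts of $h$, and band structures? We give a closed recursion, valid at any fixed depth for entry-wise centered layers, under Hypotheses \ref{hyp:W} and \ref{hyp:f}. It carries along the matrix built from $h^2$, and it contains a Gaussian field that remembers all previous layers.
\end{enumerate}
The three answers are contained in Theorem \ref{th:main}. It is deduced from a general result on matrices with independent rows, Theorem \ref{th:rows}.

\section{Hypotheses and definition of strong equivalence}

\subsection{Matrix model and decomposition}

\subsubsection{Model of variance profiled matrices}

Fix a depth $k_0\geq1$. Let $W_0$ be the $N_0\times n$ data matrix and, for $1\le k\le k_0$, let $W_k$ be a weight matrix of size $N_k\times N_{k-1}$. We set $s_k^{(p)}=\E W_k^{\circ p}$ and call $s_k=s_k^{(2)}$ the \emph{profile} of $W_k$. The support of the matrix product $s_k\cdots s_1s_0$ is denoted by $\mathcal S_k$.

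\begin{hypothesis}\label{hyp:W}
There is $d=d(N)\le N$, with $\log d/\log\log N\to\infty$, such that the following holds uniformly in all indices.
\begin{enumerate}
\item The entries of $W_0,\dots,W_{k_0}$ are real, independent and centered. For each $p$, their moments of order $p$ are bounded independently of $N$.
\item For all $\eps,a>0$, we have $\Pp(|W_k(i,j)|>d^\eps)\le N^{-a}$ for $N$ large.
\item The matrices $s_k$ and $s_k\cdots s_0$ have $O(d)$ non-zero entries in each row and each column.
\end{enumerate}
\end{hypothesis}

When $d$ is of order $N$, the first item implies the other two, so the model of \cite{DM} is included. The second item holds as soon as $d\ge N^c$ for some $c>0$, or when the tails are uniformly stretched exponential. The third one holds for band matrices with $O(d)$ entries per row, in any fixed spatial dimension.

\subsubsection{Activations and Hermite coefficients}

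An \emph{activation} is a continuous function $f(x,\lambda)$ on $\R\times[0,\infty)$ that does not depend on $N$. The second variable will be the variance of the first one, and $f$ may ignore it. Let $g_m$ be the monic Hermite polynomials. We set
$$\theta_m(f,\lambda)=\E\,\partial_x^mf(\sqrt\lambda\xi,\lambda)=\lambda^{-m/2}\,\E\big[f(\sqrt\lambda\xi,\lambda)g_m(\xi)\big],\qquad \bar f(x,\lambda)=f(x,\lambda)-\theta_0(f,\lambda),$$
where the second expression serves as the definition if $f$ is not smooth.

Fix activations $h_1,\dots,h_{k_0}$. Start from $X_0=W_0$ and $q_0^{(p)}=s_0^{(p)}$, write $q_k=q_k^{(2)}$, and define for $k\ge1$
\begin{equation}\label{eq:model}
\Lambda_k=\frac{s_kq_{k-1}}d,\qquad Y_k(f)=\frac1{\sqrt d}\,\bar f\Big[\Big\{\frac{W_kX_{k-1}}{\sqrt d},\Lambda_k\Big\}\Big],\qquad X_k=\sqrt d\,Y_k(h_k).
\end{equation}
Let $\Theta_k^m(f)$ be the matrix with entries $\theta_m(f,\Lambda_k(i,j))$ on $\mathcal S_k$ and zero elsewhere. The recursion is completed by $q_k^{(p)}=\Theta_k^0(\bar h_k^{\,p})$ for $p\ge1$. All these matrices are supported on $\mathcal S_k$, and $q_k^{(1)}=0$. If $f$ is odd in $x$, the centering has no effect.

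\begin{hypothesis}\label{hyp:f}
We are in one of the following two cases. Polynomial growth is meant in $x$, locally uniformly in $\lambda$.
\begin{enumerate}
\item[(a)] For each activation, all the derivatives $\partial_x^mf$ exist, are jointly continuous and have at most polynomial growth.
\item[(b)] Each activation is locally Lipschitz in $x$, and $\partial_xf$ has at most polynomial growth. The matrices $W_1,\dots,W_{k_0}$ are Gaussian, and the entries of $\Lambda_k$ on $\mathcal S_k$ are bounded away from zero.
\end{enumerate}
\end{hypothesis}

Case (a) contains polynomials and $\tanh$, and case (b) contains $\max(x,0)$. Both classes are stable under products and centering. The deterministic matrices $\Lambda_k$, $q_k^{(p)}$ and $\Theta_k^m(f)$ have bounded entries.

\subsubsection{The linear plus chaos recursion}

For two rows $i,i'$ of $W_k$, we define $n\times n$ matrices by $R_1^{ii'}=0$ and
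\begin{align}
V_k^{ii'}&=R_k^{ii'}+\frac1d\,q_{k-1}^t\diag\big(s_k(i,\cdot)s_k(i',\cdot)\big)\,q_{k-1},\label{eq:V}\\
R_{k+1}^{ii'}&=\frac1{d^2}\sum_{\ell,\ell'}s_{k+1}(i,\ell)s_{k+1}(i',\ell')\,\Delta_\ell\Delta_{\ell'}V_k^{\ell\ell'}\Delta_\ell\Delta_{\ell'},\label{eq:R}
\end{align}
where $\Delta_\ell$ is the diagonal matrix formed by row $\ell$ of $\Theta_k^1(h_k)$. By induction, $V_k^{ii'}$ and $R_k^{ii'}$ are positive semidefinite and have bounded entries. They are supported on $J_i\times J_i$, where $J_i=\{j:(i,j)\in\mathcal S_k\}$.

We use the following centered Gaussian objects, independent of each other and of the $W_k$:
\begin{itemize}
\item for $k\ge0$, a pair $(W_k^\lz,U_k)$ with the same covariance as $(W_k,W_k^{\circ2}-s_k)$;
\item for $k\geq1$ and $m\ge2$, a matrix $Z_{k,m}$ with i.i.d. standard entries;
\item for $k\ge1$, a matrix $\Xi_k$ with independent rows, row $i$ having covariance $2R_k^{ii}$.
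\end{itemize}

\begin{definition}\label{def:equiv}
For matrices $A,B$ of the size of $X_{k-1}$, we set $\mathcal E_k(f;A,B)=Y^{\rm lin}+Y^{\rm per}+Y^{\rm def}$, where
\begin{align*}
Y^{\rm lin}&=\Theta_k^1(f)\circ\frac{W_k^\lz A}{\sqrt d},\qquad\qquad
Y^{\rm per}=\sum_{m\ge2}\frac1{\sqrt{m!}}\,\Theta_k^m(f)\circ\Lambda_k^{\circ m/2}\circ\frac{Z_{k,m}}{\sqrt d},\\
Y^{\rm def}&=\frac12\Theta_k^2(f)\circ\Big(\frac{s_kB}d+\frac{U_kq_{k-1}}{d^{3/2}}+\frac{\Xi_k}d\Big)+\frac16\Theta_k^3(f)\circ\frac{s_k^{(3)}q_{k-1}^{(3)}}{d^2}.
\end{align*}
The Gaussian model is given by $A_0^\lz=W_0^\lz/\sqrt d$, $B_0^\lz=U_0/\sqrt d$ and
$$Y_k^\lz(f)=\mathcal E_k(f;A_{k-1}^\lz,B_{k-1}^\lz),\qquad A_k^\lz=Y_k^\lz(h_k),\qquad B_k^\lz=Y_k^\lz(\bar h_k^{\,2}).$$
\end{definition}

The series converges in $L^2$ by Parseval's identity. The counterparts of $A_k^\lz$ and $B_k^\lz$ in the network are $A_k=X_k/\sqrt d$ and $B_k=(X_k^{\circ2}-q_k)/\sqrt d$. For $k\geq 1$ they are equal to $Y_k(h_k)$ and $Y_k(\bar h_k^{\,2})$.

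\subsection{Strong equivalent}

For a symmetric matrix $A$ and $F\subset\R$, let $n_A(F)$ be the number of eigenvalues of $A$ in $F$, counted with multiplicity. Let $F^\eps=F+[-\eps,\eps]$.

\begin{definition}
For symmetric matrices $A,B$ of the same size, $\dist(A,B)$ is the infimum of the $\eps>0$ such that, for all $F\subset\R$,
$$n_A(F)\le e^\eps n_B(F^\eps)\quad\text{and}\quad n_B(F)\le e^\eps n_A(F^\eps).$$
\end{definition}

This is a pseudo-distance, and $\dist(A,B)\le\|A-B\|$ by Weyl's inequality. It controls both the empirical eigenvalue distributions and the Hausdorff distance between the spectra. It also counts outliers. Indeed, suppose that $\dist(A,B)<\eps<\log(1+1/m)$ and that a group of $m$ eigenvalues of $A$ is at distance more than $2\eps$ from the others. Then $B$ has exactly $m$ eigenvalues within $\eps$ of this group.

\begin{definition}
A \emph{polynomial of degree at most $r$ and size at most $L$} is a sum of at most $L$ terms $C_0M_1C_1\cdots M_pC_p$ with $0\le p\le r$. Each $M_i$ is a matrix variable or its transpose, and the $C_i$ are real deterministic matrices of compatible dimensions and of norm at most $L$. The polynomial is \emph{symmetric} if all its values are symmetric matrices.

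Two families $\mathbf A,\mathbf B$ of random matrices are \emph{strongly equivalent} if $\dist(P(\mathbf A),P(\mathbf B))\to0$ in probability, for every sequence of symmetric polynomials $P$ of bounded degree and size in a fixed finite set of variables.
\end{definition}

Block matrices of polynomials are polynomials, so singular values are covered. For a deterministic unit vector $u$, the $1\times1$ matrix $u^tPu$ is also a polynomial. For families with bounded norms, Weierstrass's theorem therefore gives $u^t\varphi(P(\mathbf A))u-u^t\varphi(P(\mathbf B))u\to0$ for every continuous $\varphi$. This covers the overlaps of outlier eigenspaces with deterministic directions.

\section{Presentation of the results}

\subsection{Statement of the results}

\begin{theorem}\label{th:main}
Under Hypotheses \ref{hyp:W} and \ref{hyp:f}, at any fixed depth, the family formed by the matrices $W_k/\sqrt d$ and $Y_k(f)$ is strongly equivalent to the family formed by the matrices $W_k^\lz/\sqrt d$ and $Y_k^\lz(f)$. The norm of each of these matrices is bounded by a constant with probability tending to one.
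\end{theorem}

For one layer and an odd function $h$, we have $\Theta_1^2(h)=0$. The equivalent is then
$$\Theta_1^1(h)\circ\frac{W_1^\lz W_0^\lz}d+Y^{\rm per}+\frac16\Theta_1^3(h)\circ\frac{s_1^{(3)}s_0^{(3)}}{d^2}.$$
These are the three terms of \cite{DM}, up to normalizations. The weights of the noises are dictated here by Parseval's identity.

Let $Y_k^{\rm bulk}(f)$ be given by the recursion of Definition \ref{def:equiv} with all the terms $Y^{\rm def}$ removed.

\begin{corollary}\label{cor:count}
In the setting of Theorem \ref{th:main}, fix $\eps>0$. The number of singular values of $Y_k(f)$ at distance more than $\eps$ from those of $Y_k^{\rm bulk}(f)$ is $O(N/d)$ in probability. It is zero with probability tending to one if $f,h_1,\dots,h_{k-1}$ are odd in $x$ and the third moments of the weights vanish.
\end{corollary}

The order $N/d$ is attained, even by an odd function.

\begin{example}[An interval of outliers]\label{ex:band}
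Let $W_0,W_1$ be $N\times N$ periodic band matrices with $d=2b+1$ diagonals, where $\sqrt N\ll d\ll N$. On the band, the entries of each matrix are i.i.d. with a fixed centered law of variance one and finite moments. Let $\mu$ be the absolute value of the product of the two third moments, and let $f(x,\lambda)=x^3-3\lambda x$.

The limiting singular value distribution of $Y_1(f)$ is the quarter-circle law on $[0,2\sqrt3]$. For every $x>\sqrt3$, we have in probability
$$\frac dN\,\#\Big\{\text{singular values of }Y_1(f)\text{ above }x+\frac3x\Big\}\longrightarrow \mathrm{Leb}\Big\{t\in\R:\ \mu\Big(\frac{\sin\pi t}{\pi t}\Big)^2>x\Big\}.$$
So when $\mu>\sqrt3$, the outliers become dense in $[2\sqrt3,\mu+3/\mu]$.
\end{example}

The corollary and the example are proved in Section \ref{sec:out}. Our second theorem assumes no relation between the dimensions and no relation between the covariances of different rows. The symbol $\D$ denotes the differential.

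\begin{theorem}\label{th:rows}
For each $r$ there are $C,c>0$ with the following property. Let $N\ge3$, $L\ge2\log N$ and $0<v\le1$. Let $Y$ have centered rows $y_i=F_i(\gamma_i)$, where the $\gamma_i$ are independent standard Gaussian vectors of any finite dimension. Assume that the $F_i$ are Lipschitz and satisfy
\begin{equation}\label{eq:rows}
\|\D F_i\|\le v\ \text{ and }\ \|\D F_i\|_2\le L\ \text{ a.e.},\qquad\Big\|\sum_i\E\,\D F_i\D F_i^t\Big\|\le L^2.
\end{equation}
Let $G$ be a centered Gaussian matrix with the same covariance as $Y$, coupled with $Y$ in any way. Then every symmetric polynomial $P$ of degree at most $r$ and size at most $L$ satisfies
$$\Pp\Big(\dist\big(P(Y),P(G)\big)>L^Cv^c\Big)\le L^Cv^c.$$
\end{theorem}

\subsection{Heuristic and comments}

A matrix with $d$ entries of size $1/d$ in each row can have a norm of order one. The outliers are therefore sensitive to the first correction to the central limit theorem for the entries of $W_kX_{k-1}/\sqrt d$.
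\begin{enumerate}
\item The skewness of these entries gives the last term of $Y^{\rm def}$.
\item Their variance, given one factor, fluctuates with the squared entries of that factor. This gives the terms $s_kB$ and $U_kq_{k-1}$. Since $B_{k-1}$ is itself a Pennington-Worah matrix, the joint statement for several activations is needed to close the recursion.
\item Two columns of $X_{k-1}$ have a correlation of order $d^{-1/2}$, which is partly inherited from the previous layers. The squares of the inherited correlations give $\Xi_k$. For square matrices with entries of variance one, $d=N$ and $h_k(x)=x$, all the entries of $R_k^{ii}$ are equal to $k-1$. Equations \eqref{eq:V} and \eqref{eq:R} are a profiled relative of the finite-width recursions of \cite{Han}.
\end{enumerate}
The Wick powers $f_m(x,\lambda)=\lambda^{m/2}g_m(x/\sqrt\lambda)$ isolate the noises. For $m\ge4$ we have $Y_k^\lz(f_m)=\sqrt{m!/d}\,\Lambda_k^{\circ m/2}\circ Z_{k,m}$. So infinitely many functions of the weights are strongly equivalent to independent Gaussian matrices, themselves independent of the weights.

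\subsection{Universality and free probability}

For Gaussian matrices, Bandeira, Boedihardjo and van Handel \cite{BBvH} control the spectrum by a free model, in terms of parameters analogous to those of \eqref{eq:rows}. Brailovskaya and van Handel \cite{BrvH} reduce sums of independent matrices to the Gaussian case when the summands have small norm. This does not apply to our rows, whose norm is of order one. Banna, Dabo and Merlev\`ede \cite{BDM} overcome the same obstacle for stationary entries with exponentially decaying dependence. For Gram matrices of vectors with dependent coordinates, see \cite{BZ,Lou} for global laws and \cite{FMPW} for a local law in proportional dimensions.

Our proof of Theorem \ref{th:rows} interpolates the rows as in \cite{MS} and uses the Gaussian covariance identity of the Malliavin-Stein method \cite{Cha,NP}. We apply them to the \emph{logarithm} of a smoothed eigenvalue density, which detects a single eigenvalue. Its Hessian is handled by an identity of Hastings \cite{Has}. The idea of conditioning on a layer and propagating the approximate orthogonality of its columns comes from \cite{FW}.

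\section{Universality for independent rows}

\subsection{Definitions and notations}

Besides Gaussian concentration and the Gaussian Poincar\'e inequality, we use three inequalities for matrices of dimensions at most $N$.
\begin{itemize}
\item[(B)] \cite[Theorem 1.6]{Tr12} Let $Z_i$ be independent and centered, with $\|Z_i\|\le b$. If $\sum\E Z_iZ_i^*$ and $\sum\E Z_i^*Z_i$ have norm at most $\sigma^2$, then $\Pp(\|\sum Z_i\|>C\sigma\sqrt t+Cbt)\le2Ne^{-t}$.
\item[(R)] \cite[Theorem 5.1]{Tr16} For independent positive semidefinite $Z_i$, we have $\E\|\sum Z_i\|\le2\|\sum\E Z_i\|+C\log N\ \E\max_i\|Z_i\|$.
\item[(G)] \cite[Theorem 3.1]{BvH} Let $Z$ have independent centered Gaussian entries with variances at most $\sigma_*^2$, whose sums along rows and columns are at most $\sigma^2$. Then $\E\|Z\|\le2(1+\eps)\sigma+C_\eps\sigma_*\sqrt{\log N}$ for all $\eps>0$.
\end{itemize}
In this section, constants depend only on $r$. We fix $\eps\in(0,1/2]$, set $M=L/\eps$, and prove
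\begin{equation}\label{eq:goal}
\Pp\big(\dist(P(Y),P(G))>3\eps\big)\le4\eps+M^C\sqrt v.
\end{equation}
Theorem \ref{th:rows} follows by taking $\eps=v^c/2$ with $c$ small.

\subsection{Smoothing the rows}

\begin{lemma}\label{lem:smooth}
There is a matrix $Y'$ satisfying the assumptions of Theorem \ref{th:rows}, for which the maps $\D F_i'$ are moreover $\sqrt v$-Lipschitz in Hilbert-Schmidt norm, and there is a Gaussian counterpart $G'$ of $Y'$, such that
$$\E\|Y-Y'\|+\E\|G-G'\|\le L^C\sqrt v.$$
The four matrices have expected norm at most $L^C$.
\end{lemma}

\begin{proof}
Set $F_i'(x)=\E F_i(\sqrt{1-v}\,x+\sqrt v\,\gamma)$, with $\gamma$ standard Gaussian. This map is centered, and it satisfies \eqref{eq:rows} by Jensen's inequality. We have
$$\D F_i'(x)=\sqrt{(1-v)/v}\ \E\big[F_i(\sqrt{1-v}\,x+\sqrt v\,\gamma)\gamma^t\big].$$
Bessel's inequality gives $\|\D F_i'(x)-\D F_i'(y)\|_2^2\le v^{-1}v^2|x-y|^2$. On an extension of the probability space, choose $G'$ so that $(G,G')$ is Gaussian with the covariance of $(Y,Y')$.

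The smoothing multiplies the Hermite component of degree $m$ by $(1-v)^{m/2}$, and $(1-(1-v)^{m/2})^2\le mv$. Hence the rows $z_i$ of $Y-Y'$ and of $G-G'$ satisfy $\Cov(z_i)\le\eta\,\E\D F_i\D F_i^t$ with $\eta=v$. The rows of $Y,Y',G,G'$ satisfy the same bound with $\eta=1$, by Poincar\'e's inequality. In all cases $z_i$ is a $2v$-Lipschitz image of a Gaussian vector, so $\E\max_i|z_i|^2\le2\eta L^2+Cv^2\log N$. Inequality (R) applied to $\sum z_iz_i^t$ bounds the expected squared norm of the matrix by $L^C\eta$.
\end{proof}

\subsection{The logarithm of the density of states}

For a rectangular matrix $Z$, let $H(Z)=\left(\begin{smallmatrix}0&Z\\Z^t&0\end{smallmatrix}\right)$. Choose $\varrho=M^{C}$ so that each matrix of Lemma \ref{lem:smooth} has norm at most $\varrho$ with probability at least $1-\eps$. Let $\chi(x)=\varrho\chi_0(x/\varrho)$, where $\chi_0$ is a fixed real, smooth, compactly supported function with $\chi_0(x)=x$ on $[-1,1]$.

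For $H$ real symmetric, let $\tilde P(H)$ be the value of $P$ at the upper right block of $\chi(H)$. Then $\|\tilde P\|\le M^C$ everywhere, and $\tilde P(H(Z))=P(Z)$ when $\|Z\|\le\varrho$. With $\beta=\eps/(8M)$ and $|a|\le1+\sup\|\tilde P\|$, we set
$$Q(H)=-\frac{(\tilde P(H)-a)^2}{2\beta^2},\qquad\Phi(H)=\Phi_a(H)=\log\Tr e^{Q(H)}.$$

\begin{lemma}\label{lem:hess}
We have $\|\nabla\Phi\|_1\le M^C$. Moreover, for real symmetric $E,E'$,
\begin{equation}\label{eq:hess}
\D^2\Phi[E,E']+\D\Phi[E]\,\D\Phi[E']=\int\Tr\big(\mathsf T_\omega(H)\,E\,\mathsf U_\omega(H)\,E'\big)\,\mathsf m(\mathrm d\omega).
\end{equation}
Here $\mathsf m$ is a complex measure of total variation at most $M^C$ that does not depend on $H$, we have $\|\mathsf T_\omega\|_1\le1$ and $\|\mathsf U_\omega\|\le1$, and $\mathsf U_\omega$ is $1$-Lipschitz in Hilbert-Schmidt norm.
\end{lemma}

\begin{proof}
Call \emph{word} a product of boundedly many constant contractions and matrices $e^{it_jH}$. A word has norm at most one and is Lipschitz in Hilbert-Schmidt norm with constant $\sum|t_j|$. By Fourier inversion for $\chi$, the matrix $Q$ is an integral of words, against a measure whose variation gives $(1+\sum|t_j|)^3$ an integral at most $M^C$. In particular $Q$ is $M^C$-Lipschitz, and $e^{itQ}$ is $M^C|t|$-Lipschitz.

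Recall Duhamel's formula $\D e^{itH}[E]=it\int_0^1e^{iutH}Ee^{i(1-u)tH}\mathrm du$. It shows that $\D Q[E]$ is an integral of terms $\mathsf U_1E\mathsf U_2$, and that $\D^2Q[E,E']$ is an integral of terms $\mathsf U_1E\mathsf U_2E'\mathsf U_3$ and $\mathsf U_1E'\mathsf U_2E\mathsf U_3$, where the $\mathsf U_j$ are words. The variations of the new measures give $1+\sum|t_j|$ an integral at most $M^C$. With $\rho=e^Q/\Tr e^Q$, we have $\D\Phi[E]=\Tr(\rho\,\D Q[E])$, which proves the first claim.

In an eigenbasis of $Q$, the differential of the exponential acts by entry-wise multiplication by
$$\frac{e^x-e^y}{x-y}=\frac{e^x+e^y}2\cdot\frac{\tanh((x-y)/2)}{(x-y)/2},\qquad\text{where}\quad\frac{\tanh(u/2)}{u/2}=\sum_{m\ge1\text{ odd}}\frac8{u^2+m^2\pi^2}.$$
The last sum is the characteristic function of a mixture $\nu$ of Laplace laws, and $\nu$ has a finite first moment. Writing $\{A,B\}=AB+BA$, the left side of \eqref{eq:hess} is therefore
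$$\Tr\big(\rho\,\D^2Q[E,E']\big)+\frac12\int\Tr\Big(\rho\,\big\{\D Q[E],\,e^{itQ}\D Q[E']e^{-itQ}\big\}\Big)\nu(\mathrm dt).$$
After expansion, each term has the form $\Tr(\mathsf TE\mathsf UE')$ or $\Tr(\mathsf TE'\mathsf UE)=\Tr(\mathsf T^tE\mathsf U^tE')$. The factor $\mathsf T$ is a product of $\rho$ and contractions. The factor $\mathsf U$ is a product of words and of at most one $e^{\pm itQ}$. It remains to divide $\mathsf U$ by one plus the above bound on its Lipschitz constant.
\end{proof}

The point of this lemma is that the weight $\rho$, which may be carried by a single outlier, enters only through $\mathsf T$. We shall need no information on $\mathsf T$ besides its trace norm.

\subsection{Interpolation}

\begin{lemma}\label{lem:interp}
We have $\E|\Phi(H(Y'))-\Phi(H(G'))|\le M^C\sqrt v$.
\end{lemma}

\begin{proof}
Both variables have variance at most $M^Cv^2$ by Poincar\'e's inequality. So it suffices to compare their expectations, and we may take $G'$ independent of $Y'$. Let $\Sigma_i=\Cov(y_i')\le\E\D F_i'\D F_i'^{\,t}$. For $\vartheta\in[0,\pi/2]$, set
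$$u_i=\cos\vartheta\,F_i'(\gamma_i)+\sin\vartheta\,\Sigma_i^{1/2}\gamma_i',\qquad\dot u_i=\partial_\vartheta u_i,$$
where the $\gamma_i'$ are new independent standard Gaussian vectors. We place $u_i$ and $\dot u_i$ in the second block of coordinates and write $E_i(x)=e_ix^t+xe_i^t$. The interpolating matrix is $H=\sum_iE_i(u_i)$.

Let $J_i$ be the Jacobian of $u_i$ with respect to $(\gamma_i,\gamma_i')$. Let $\hat J_i=\int_0^\infty e^{-t}\mathsf P_t(\D\dot u_i)\,\mathrm dt$, where $\mathsf P_t$ is the Ornstein-Uhlenbeck semigroup. By Jensen's inequality, both families $(J_i)$ and $(\hat J_i)$ satisfy the bounds \eqref{eq:rows}, and they are $\sqrt v$-Lipschitz in Hilbert-Schmidt norm.

The Gaussian covariance identity reads $\E\langle\dot u_i,\Psi\rangle=\sum_p\E\langle\hat J_ie_p,\partial_p\Psi\rangle$, where $p$ runs over the coordinates of $(\gamma_i,\gamma_i')$. It gives
$$\frac{\mathrm d}{\mathrm d\vartheta}\E\Phi(H)=\sum_{i,p}\E\,\D^2\Phi\big[E_i(\hat J_ie_p),E_i(J_ie_p)\big].$$
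It also shows that the independent matrices $\tau_i=\hat J_iJ_i^t$ are centered, since $\E\tau_i=\E\dot u_iu_i^t=0$. They satisfy $\|\tau_i\|\le v^2$ and $\|\tau_i\|_2\le vL$, and they are $2L\sqrt v$-Lipschitz in trace norm.

We insert \eqref{eq:hess}. The product of first derivatives contributes
$$\Big|4\sum_i\langle\nabla\Phi\,e_i,\tau_i\nabla\Phi\,e_i\rangle\Big|\le4v^2\|\nabla\Phi\|_2^2\le M^Cv^2.$$
Since $\|\mathsf T\|_1\le1$, it remains to bound by $L^C\sqrt v$ the expected operator norm of
$$\sum_{i,p}E_i(\hat J_ie_p)\,\mathsf U\,E_i(J_ie_p)=\sum_i\Big(e_ie_i^t\mathsf U^t\tau_i+\tau_i\mathsf U^te_ie_i^t+\mathsf U_{ii}\tau_i+\Tr(\mathsf U\tau_i^t)\,e_ie_i^t\Big),$$
where $\mathsf U=\mathsf U_\omega(H)$. Set $\Omega=\|\sum J_iJ_i^t\|+\|\sum\hat J_i\hat J_i^t\|$. Inequality (B) gives $\E\Omega^2\le L^C$.

\emph{First two sums.} For a unit vector $x$, we have $\sum_i|e_i^t\mathsf U^t\tau_ix|^2\le v^2\sum_i|J_i^tx|^2\le v^2\Omega$. So the first sum has norm at most $v\sqrt\Omega$. The second is treated in the same way after transposition.

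\emph{Third sum.} By Cauchy-Schwarz, $\|\sum c_i\tau_i\|\le\Omega\max|c_i|$ for all scalars $c_i$. The entry $\mathsf U_{ii}$ is a $\sqrt2v$-Lipschitz function of the Gaussian variables, so $\E\max_i|\mathsf U_{ii}-\E\mathsf U_{ii}|^2\le Cv^2\log N$. Thus we can replace $\mathsf U_{ii}$ by its mean, at a cost $L^Cv$. The resulting sum has independent centered terms, and (B) applies with $b=v^2$ and $\sigma=vL$.

\emph{Fourth sum.} Its norm is $\max_i|\Tr(\mathsf U\tau_i^t)|$. Let $\mathsf U^{(i)}=\mathsf U_\omega(H-E_i(u_i))$. Then $|\Tr((\mathsf U-\mathsf U^{(i)})\tau_i^t)|\le\sqrt2|u_i|vL$, and $\E\max_i|u_i|\le CL$. Given the other rows, $\Tr(\mathsf U^{(i)}\tau_i^t)$ is centered and $2L\sqrt v$-Lipschitz in $(\gamma_i,\gamma_i')$. Gaussian concentration bounds the expected maximum of the moduli of these traces by $CL\sqrt{v\log N}$.
\end{proof}

\subsection{Conclusion}

The function $\Phi_a$ is $M^C$-Lipschitz in $a$. We apply Lemma \ref{lem:interp} and Markov's inequality on a net of $M^C$ values of $a$. Outside an event of probability $M^C\sqrt v$, we get $|\Phi_a(H(Y'))-\Phi_a(H(G'))|\le\eps/2$ for all admissible $a$.

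Set $A=\tilde P(H(Y'))$, $B=\tilde P(H(G'))$ and $\zeta=\Pp(\beta|\xi|>\eps/2)$. Then $N\zeta\le2Ne^{-8M^2}\le\eps/10$. Let $F$ be a non-empty subset of the spectrum of $A$. Integrating $e^{\Phi_a}/(\beta\sqrt{2\pi})$ over $a\in F^{\eps/2}$, we obtain
$$(1-\zeta)\,n_A(F)\le e^{\eps/2}\big(n_B(F^\eps)+N\zeta\big).$$
Since $n_A(F)\ge1$, this implies $n_A(F)\le e^\eps n_B(F^\eps)$. By symmetry, $\dist(A,B)\le\eps$.

With probability at least $1-4\eps$, the matrices $Y,Y',G,G'$ have norm at most $\varrho$. In that case $A=P(Y')$, $B=P(G')$ and $\|P(Y)-P(Y')\|\le M^C\|Y-Y'\|$, and similarly for $G$. Lemma \ref{lem:smooth} and Markov's inequality now give \eqref{eq:goal}. Theorem \ref{th:rows} is proved. \qed

\section{The first two moments of a layer}

\subsection{Definitions and notations}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-a})$ for every $a$. We write $x\prec y$, or $x=O_\prec(y)$, if for every $\eps>0$ we have $|x|\le d^\eps y$ w.o.p., uniformly in the indices. Equivalently, $|x|\le Ly$ w.o.p. for some deterministic $L=d^{o(1)}$. Note that $\log N\prec1$.

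All the variables below have moments bounded by powers of $N$. So truncating them on the complement of such an event changes expectations by $O(N^{-a})$ for every $a$. After truncation, (B) shows that $O(d)$ independent centered scalars or matrices satisfy
\begin{equation}\label{eq:hoeff}
\|Z_\ell\|\prec1\quad\Longrightarrow\quad\Big\|\sum_\ell Z_\ell\Big\|\prec\sqrt d.
\end{equation}

\begin{lemma}\label{lem:norm}
Let $Z$ be a matrix with rows $z_i$, supported on a deterministic set with $O(d)$ elements in each row and column.
\begin{enumerate}
\item We have $\|Z\|\le C\sqrt d\max_i|z_i|\le C'd\max_{i,j}|Z(i,j)|$.
\item Let $\delta\geq 1/N$. If the rows are independent, with $|z_i|\prec\delta$ and $d\|\E z_iz_i^t\|\prec\delta^2$, then $\|Z\|\prec\delta$.
\item If the rows are independent, centered and Gaussian, with $d\|\Cov(z_i)\|\le\delta^2$, then $\|Z\|\le C\delta$ w.o.p.
\end{enumerate}
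\end{lemma}

\begin{proof}
Let $\Pi_i$ be the coordinate projection on the support of row $i$, so that $\sum\Pi_i\le Cd$. The first item follows from $z_iz_i^t\le|z_i|^2\Pi_i$. In the second, $\|\sum\E z_iz_i^t\|\prec\delta^2$ for the same reason, and we apply (B) to the truncated and centered $z_iz_i^t$. In the third, we add an independent centered Gaussian matrix so that row $i$ has covariance $\delta^2\Pi_i/d$. This can only increase $\E\|Z\|$. We conclude by (G) and Gaussian concentration.
\end{proof}

Fix $k\ge1$. We abbreviate $s=s_k$, $q^{(p)}=q^{(p)}_{k-1}$ and $q=q_{k-1}$, with the convention $q^{(0)}=1$. Let $\kappa^{(p)}_{i\ell}$ be the $p$-th cumulant of $W_k(i,\ell)$. To a matrix $X$ supported on $\mathcal S_{k-1}$ we associate
$$A=\frac X{\sqrt d},\qquad B=\frac{X^{\circ2}-q}{\sqrt d},\qquad K_i=\big(A^t\diag(s(i,\cdot))A\big)^{\rm off},$$
where ``off'' means that the diagonal is set to zero.

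\begin{definition}
The matrix $X$ is \emph{typical} for layer $k$ if the following estimates hold.
\begin{enumerate}
\item[(T1)] $X_{\ell j}\prec1$ and $\|A\|+\|B\|\prec1$.
\item[(T2)] For $2\le p\le4$ and $0\le a,b\le3$, with $j\ne j'$ if $ab\neq0$,
$$\frac1d\sum_\ell\kappa^{(p)}_{i\ell}\big(X_{\ell j}^aX_{\ell j'}^b-q^{(a)}_{\ell j}q^{(b)}_{\ell j'}\big)\prec d^{-1/2}.$$
\item[(T3)] $\|K_i\circ K_{i'}-V_k^{ii'}/d\|\prec d^{-1/2}$.
\end{enumerate}
\end{definition}

A random typical matrix lies w.o.p. in a set where these bounds hold with a single deterministic factor $d^{o(1)}$. A statement proved for all deterministic typical sequences holds uniformly on this set. This allows us to condition on a typical matrix.

\subsection{An Edgeworth expansion}\label{sec:edge}

In this subsection, a deterministic typical matrix $X$ takes the place of $X_{k-1}$ in \eqref{eq:model}. Fix a row $i$. Write $w_\ell=W_k(i,\ell)$ and $S_j=\sum_\ell w_\ell A_{\ell j}$ for $j\in J_i$. By \eqref{eq:hoeff}, $S_j\prec1$.

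For $j\ne j'$, the joint cumulants of $(S_j,S_{j'})$ are $c_{ab}=\sum_\ell\kappa_{i\ell}^{(a+b)}A_{\ell j}^aA_{\ell j'}^b$. Since $q^{(1)}=0$, (T1) and (T2) give
\begin{equation}\label{eq:cum}
\begin{gathered}
c_{20}-\Lambda_k(i,j)=\frac{(sB)_{ij}}{\sqrt d}\prec d^{-1/2},\qquad c_{30}=\frac{(s^{(3)}q^{(3)})_{ij}}{d^{3/2}}+O_\prec(d^{-1}),\\
c_{11}\prec d^{-1/2},\qquad c_{21},c_{12},c_{22},c_{40}\prec d^{-1},\qquad c_{31},c_{13}\prec d^{-3/2}.
\end{gathered}
\end{equation}
For an activation $f$, write $f_j=\bar f(S_j,\Lambda_k(i,j))$ and $\theta_m=\Theta_k^m(f)(i,j)$. A tilde denotes the same quantities for an activation $\tilde f$ and the column $j'$.

\begin{lemma}\label{lem:edge}
There are numbers $\alpha_m=\theta_m+O_\prec(d^{-1/2})$, $m=1,2$, attached to $(f,i,j)$, such that for $j\ne j'$
\begin{align}
\E f_j&=\frac{\theta_2}2\frac{(sB)_{ij}}{\sqrt d}+\frac{\theta_3}6\frac{(s^{(3)}q^{(3)})_{ij}}{d^{3/2}}+O_\prec(d^{-1})\ \prec\ d^{-1/2},\label{eq:e1}\\
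\Cov(w_\ell,f_j)&=\alpha_1s_{i\ell}A_{\ell j}+\tfrac12\alpha_2s^{(3)}_{i\ell}A_{\ell j}^2+O_\prec(d^{-3/2}),\label{eq:e2}\\
\Cov(f_j,\tilde f_{j'})&=c_{11}\alpha_1\tilde\alpha_1+\tfrac12c_{21}\alpha_2\tilde\alpha_1+\tfrac12c_{12}\alpha_1\tilde\alpha_2+\big(\tfrac14c_{22}+\tfrac12c_{11}^2\big)\alpha_2\tilde\alpha_2+O_\prec(d^{-3/2}).\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
Write $\lambda=\Lambda_k(i,j)$.

\emph{Case (a).} We multiply $\bar f(\cdot,\lambda)$ by a smooth cut-off at a level $d^{o(1)}$ that bounds $|S_j|$ and $|\sqrt\lambda\xi|$ w.o.p. The effect on all expectations is negligible. The resulting function $\varphi(x)=\int e^{itx}\hat\varphi(t)\mathrm dt$ satisfies $\int(1+|t|)^m|\hat\varphi(t)|\mathrm dt\prec1$ for every $m$. So for any fixed small $\eps$, the frequencies larger than $d^\eps$ contribute less than any power of $1/d$.

For small $x$, we have $\log\E e^{ixw_\ell}=\sum_{p=2}^4\kappa^{(p)}_{i\ell}(ix)^p/p!+O(|x|^5)$, and the corresponding expansion of the derivative. Let $\psi,\tilde\psi$ be the characteristic functions of $S_j,S_{j'}$. For $|t|,|u|\le d^\eps$, we sum over $\ell$, exponentiate and use \eqref{eq:cum}. This gives
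\begin{align*}
\psi(t)&=e^{-\lambda t^2/2}\Big(1+\frac{c_{20}-\lambda}2(it)^2+\frac{c_{30}}6(it)^3\Big)+O(d^{-1+C\eps}),\\
\E w_\ell e^{itS_j}&=\psi(t)\Big(s_{i\ell}\,itA_{\ell j}+\frac12s_{i\ell}^{(3)}(itA_{\ell j})^2\Big)+O(d^{-3/2+C\eps}),\\
\E e^{itS_j+iuS_{j'}}&=\psi(t)\tilde\psi(u)\Big(1+\sum_{a,b=1}^2c_{ab}\frac{(it)^a(iu)^b}{a!\,b!}+\frac{c_{11}^2}2(it)^2(iu)^2\Big)+O(d^{-3/2+C\eps}).
\end{align*}
We integrate against the Fourier transforms and set $\alpha_m=\E\varphi^{(m)}(S_j)$. The first line also shows that $\alpha_m-\theta_m\prec d^{-1/2}$. Since $\eps$ is arbitrary, the lemma follows.

\emph{Case (b).} Now the cumulants of order at least three vanish. Set $a_m(t)=t^{-m/2}\E[\bar f(\sqrt t\xi,\lambda)g_m(\xi)]$ and $\alpha_m=a_m(c_{20})$. Each $a_m$ is locally bounded on $(0,\infty)$, and $a_m'=a_{m+2}/2$ by the heat equation. Taylor's formula at $t=\lambda$ gives \eqref{eq:e1} and the estimate on $\alpha_m$. Gaussian integration by parts gives \eqref{eq:e2}. Finally, Mehler's formula reads $\Cov(f_j,\tilde f_{j'})=\sum_{m\ge1}c_{11}^m\alpha_m\tilde\alpha_m/m!$. By Cauchy-Schwarz and Parseval, the terms with $m\geq3$ sum to $O(|c_{11}|^3)$.
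\end{proof}

Let $\mathcal F$ be a finite set of activations. Let $\mathbf Y$ be the matrix obtained by placing $W_k/\sqrt d$ and the $Y_k(f)$, $f\in\mathcal F$, side by side. Let $\mathbf Y^\lz$ be built in the same way from $W_k^\lz/\sqrt d$ and the $\mathcal E_k(f;A,B)$. Both matrices have independent rows, denoted by $\mathbf y_i$ and $\mathbf y_i^\lz$, and $\mathbf Y^\lz$ is Gaussian.

\begin{proposition}\label{prop:mom}
We have $\|\E\mathbf Y\|\prec1$ and $d\|\Cov(\mathbf y_i)\|\prec1$. Moreover,
$$\|\E\mathbf Y-\E\mathbf Y^\lz\|\prec d^{-1/2},\qquad d\,\|\Cov(\mathbf y_i)-\Cov(\mathbf y_i^\lz)\|\prec d^{-1/2}.$$
\end{proposition}

\begin{proof}
The statements on the means follow from \eqref{eq:e1} and Lemma \ref{lem:norm}(1).

We compute $d\Cov(\mathbf y_i)$ up to matrices of norm $O_\prec(d^{-1/2})$. As only $O(d)$ coordinates are involved, the remainders in \eqref{eq:e2} and \eqref{eq:e3} can be dropped. Let $\mathsf k_p=\diag(\kappa^{(p)}_{i\ell})_\ell$. The $c_{ab}$ are the off-diagonal entries of $(A^{\circ a})^t\mathsf k_{a+b}A^{\circ b}$, and $c_{11}^2$ is the entry of $K_i\circ K_i$. We have $A^{\circ2}=q/d+B/\sqrt d$ and $\|q\|\le Cd$. So these matrices have norm $O_\prec(1)$ for $a,b\le2$. We may therefore replace $\alpha_m$ by $\theta_m$, $A^{\circ2}$ by $q/d$, and $K_i\circ K_i$ by $V_k^{ii}/d$.

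Let $\mathsf t_m,\tilde{\mathsf t}_m$ be the diagonal matrices formed by row $i$ of $\Theta_k^m(f),\Theta_k^m(\tilde f)$. By \eqref{eq:V}, the block $(f,\tilde f)$ becomes
$$\mathsf t_1A^t\mathsf k_2A\tilde{\mathsf t}_1+\frac{\mathsf t_2q^t\mathsf k_3A\tilde{\mathsf t}_1+\mathsf t_1A^t\mathsf k_3q\tilde{\mathsf t}_2}{2d}+\frac14\mathsf t_2\Big(\frac{q^t(\mathsf k_4+2\mathsf k_2^2)q}{d^2}+\frac{2R_k^{ii}}d\Big)\tilde{\mathsf t}_2$$
plus a diagonal matrix. The entries of $\mathsf k_3$ are $\Cov(w_\ell,w_\ell^2)$, and those of $\mathsf k_4+2\mathsf k_2^2$ are $\Var(w_\ell^2)$. So the displayed matrix is exactly the covariance block of row $i$ of $\sqrt d(Y^{\rm lin}+Y^{\rm def})$.

Its $j$-th diagonal entry is $\lambda\theta_1(f,\lambda)\theta_1(\tilde f,\lambda)+O_\prec(d^{-1/2})$, where $\lambda=\Lambda_k(i,j)$. On the other hand, we apply \eqref{eq:e1} to the product of the two centered activations. With Parseval's identity, this gives
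$$\Cov(f_j,\tilde f_j)=\sum_{m\ge1}\frac{\lambda^m}{m!}\theta_m(f,\lambda)\theta_m(\tilde f,\lambda)+O_\prec(d^{-1/2}).$$
The missing diagonal matrix is thus the covariance block of $\sqrt d\,Y^{\rm per}$.

Finally, by \eqref{eq:e2}, the block $(W_k,f)$ becomes $\mathsf k_2A\mathsf t_1+\mathsf k_3q\mathsf t_2/(2d)$, and the block $(W_k,W_k)$ is $\mathsf k_2$. Both agree with the Gaussian model.
\end{proof}

\subsection{Propagation through the layers}

\begin{proposition}\label{prop:typ}
For $0\le k<k_0$, the matrix $X_k$ is typical for layer $k+1$.
\end{proposition}

\begin{proof}
We argue by induction. For $k\geq1$, we condition on the typical matrix $X_{k-1}$ and keep the notation $K_\ell$ for its Gram matrices. The rows $x_\ell$ of $X_k$ are then independent, with entries $O_\prec(1)$. We apply Lemma \ref{lem:edge} and Proposition \ref{prop:mom} to the powers of $\bar h_k$. The rows of $X_k$ and of $X_k^{\circ2}-q_k$ then have second moment matrices of norm $O_\prec(1)$, and for $j\ne j'$
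\begin{equation}\label{eq:pair}
\E x_{\ell j}^ax_{\ell j'}^b=q_k^{(a)}(\ell,j)\,q_k^{(b)}(\ell,j')+O_\prec(d^{-1/2}),\qquad\E x_{\ell j}x_{\ell j'}=(\Delta_\ell K_\ell\Delta_\ell)_{jj'}+O_\prec(d^{-1}).
\end{equation}
For $k=0$ these facts hold by independence, with $\Delta_\ell K_\ell\Delta_\ell$ replaced by zero. Now (T1) follows from Lemma \ref{lem:norm}(2), and (T2) follows from \eqref{eq:pair} and \eqref{eq:hoeff}.

We turn to (T3), and write $s=s_{k+1}$. Set $\eta_\ell=(x_\ell x_\ell^t-\E x_\ell x_\ell^t)^{\rm off}$. For a set $I$ of rows, let $F_i^I=d^{-1}\sum_{\ell\in I}s_{i\ell}\eta_\ell$, and let $F_i$ be the full sum. The new Gram matrix is $\bar K_i+F_i$, where $\bar K_i$ is its conditional mean. By (T1) and the bound on second moments, $\|\bar K_i\|\prec1$ and $\|F_i^I\|\prec1$. These matrices involve only $O(d)$ coordinates, so entry-wise errors $O_\prec(d^{-3/2})$ are acceptable. We expand $(\bar K_i+F_i)\circ(\bar K_{i'}+F_{i'})$.

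\emph{Inherited term.} By \eqref{eq:pair}, $\bar K_i=d^{-1}\sum_\ell s_{i\ell}\Delta_\ell K_\ell\Delta_\ell$ up to entries $O_\prec(d^{-1})$. The entries of $K_\ell$ are $O_\prec(d^{-1/2})$. Hence, up to entries $O_\prec(d^{-3/2})$,
$$\bar K_i\circ\bar K_{i'}=\frac1{d^2}\sum_{\ell,\ell'}s_{i\ell}s_{i'\ell'}\,\Delta_\ell\Delta_{\ell'}(K_\ell\circ K_{\ell'})\Delta_\ell\Delta_{\ell'}.$$
By (T3) for the previous layer, this is $R_{k+1}^{ii'}/d+O_\prec(d^{-1/2})$ in norm. For $k=0$ both sides vanish.

\emph{Cross terms.} Let $M$ be a matrix with zero diagonal and $\|M\|\prec1$, independent of the rows in $I$. Then $\eta_\ell\circ M$ is the centered version of $\diag(x_\ell)M\diag(x_\ell)$. So \eqref{eq:hoeff} gives
\begin{equation}\label{eq:cross}
\|F_i^I\circ M\|\prec d^{-1/2}.
\end{equation}
This disposes of $F_i\circ\bar K_{i'}$ and $\bar K_i\circ F_{i'}$.

For the terms $\ell\ne\ell'$ of $F_i\circ F_{i'}$, label the rows by distinct vectors of $\mathbb F_2^m$, with $2^m\le2N$. Let $I$ be the zero set of a uniformly chosen affine form. There are at most $4N$ such forms, and $\Pp(\ell\in I,\ell'\notin I)=1/4$. So these terms sum to four times the average of $F_i^I\circ F_{i'}^{I^c}$. By \eqref{eq:cross} and a union bound, their sum has norm $O_\prec(d^{-1/2})$.

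\emph{Fresh term.} There remains $d^{-2}\sum_\ell s_{i\ell}s_{i'\ell}\,\eta_\ell\circ\eta_\ell$. By \eqref{eq:pair} and \eqref{eq:hoeff}, its off-diagonal entries are
$$\frac1{d^2}\sum_\ell s_{i\ell}s_{i'\ell}\,q_k(\ell,j)q_k(\ell,j')+O_\prec(d^{-3/2}).$$
The main terms are the entries of $(V_{k+1}^{ii'}-R_{k+1}^{ii'})/d$, a matrix whose diagonal is $O(1/d)$. This proves (T3).
\end{proof}

\section{Construction of the strong equivalent}

\subsection{Lipschitz approximation of the rows}

The weights may be discrete, so Theorem \ref{th:rows} does not apply directly. We keep the setting of Section \ref{sec:edge}.

\begin{lemma}\label{lem:lip}
Let $\delta=d^{-\eps}$, with $\eps\in(0,1)$ fixed. There is a matrix $\mathbf Y'$, with the same support constraints as $\mathbf Y$, whose rows are centered $O_\prec(\delta^{-1}d^{-1/2})$-Lipschitz images of independent Gaussian vectors. The rows $z_i$ of $\mathbf Y-\E\mathbf Y-\mathbf Y'$ are independent and satisfy $|z_i|^2\prec\delta$ and $d\|\Cov(z_i)\|\prec\delta$. The same holds for the matrix $(A_0,B_0)$ in place of $\mathbf Y$.
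\end{lemma}

\begin{proof}
Fix a row. Cut off the activations as in Lemma \ref{lem:edge}, and call $\varphi_j$ the function obtained in column $j$. This changes the row by $O(N^{-a})$ for every $a$, both w.o.p. and in $L^2$. In case (b), the row is now $O_\prec(d^{-1/2})$-Lipschitz because $\|A\|\prec1$, and it suffices to center it.

In case (a), we also clip the $w_\ell$ at a level $d^{o(1)}$ and center them again, with the same negligible effect. On an extension of the probability space, write $w_\ell=\phi_\ell(\gamma_\ell)$, where $\phi_\ell$ is non-decreasing and the $\gamma_\ell$ are independent standard Gaussian variables. Let $w_\ell'$ be the centered version of $\delta^{-1}\int_0^\delta\phi_\ell(\gamma_\ell+t)\mathrm dt$. It is $O_\prec(1/\delta)$-Lipschitz in $\gamma_\ell$, and $|w_\ell|,|w_\ell'|\le L$ for some $L=d^{o(1)}$. By monotonicity,
$$\E(w_\ell-w_\ell')^2\prec\E\big[\phi_\ell(\gamma_\ell+\delta)-\phi_\ell(\gamma_\ell)\big]\prec\delta.$$
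We define the row of $\mathbf Y'$ by using $w'$ in place of $w$ and centering. It has the announced Lipschitz constant. With $S'=A^tw'$, Bernstein's inequality gives
\begin{equation}\label{eq:SS}
\max_j|S_j-S_j'|^2+\frac1d\sum_\ell(w_\ell-w_\ell')^2\prec\delta.
\end{equation}
Hence $|z_i|^2\prec\delta$.

For the covariance, it suffices to bound each diagonal block. The block of $W_k$ is a diagonal matrix, and has just been bounded. For the block of an activation, fix a unit vector $a$ and let $\Gamma(w)=\sum_ja_j\varphi_j((A^tw)_j)$. We must show that $\Var(\Gamma(w)-\Gamma(w'))\prec\delta$.

Let $w^{\ell,t}$ be the vector $w$ with its $\ell$-th coordinate replaced by $t\in[-L,L]$. Put $b_j=a_j\varphi_j^{(1)}(S_j)$ and $c_j=a_j\varphi_j^{(2)}(S_j)$. Taylor's formula gives
$$\partial_\ell\Gamma(w^{\ell,t})=(Ab)_\ell+(t-w_\ell)(A^{\circ2}c)_\ell+O_\prec(d^{-1}),$$
and the same holds for $w'$. Define
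$$m_\ell=\sup_t|\partial_\ell\Gamma(w^{\ell,t})|,\qquad n_\ell=\sup_t|\partial_\ell\Gamma(w^{\ell,t})-\partial_\ell\Gamma(w'^{\,\ell,t})|,$$
for the $O(d)$ indices $\ell$ with $s_{i\ell}\neq0$. We have $\|A\|+\|A^{\circ2}\|\prec1$ and $(A^{\circ2}c)_\ell\prec d^{-1/2}$. Together with \eqref{eq:SS}, this yields $\sum m_\ell^2\prec1$ and $\sum n_\ell^2\prec\delta$.

Setting $w_\ell=w_\ell'=0$ changes $\Gamma(w)-\Gamma(w')$ by at most $|w_\ell-w_\ell'|m_\ell+Ln_\ell$. Since $m_\ell$ is independent of $\gamma_\ell$, the Efron-Stein inequality gives
$$\Var\big(\Gamma(w)-\Gamma(w')\big)\le2\sum_\ell\E(w_\ell-w_\ell')^2\,\E m_\ell^2+2L^2\sum_\ell\E n_\ell^2\prec\delta.$$

For $(A_0,B_0)$, we use the same $w'$ and its centered square. The covariance of the error is then block diagonal with $2\times2$ blocks, and the bounds follow from $\E(w-w')^2\prec\delta$.
\end{proof}

\subsection{Replacement of one layer}

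\begin{proposition}\label{prop:one}
Let $X$ be deterministic and typical. For symmetric polynomials $P$ of bounded degree and of size $d^{o(1)}$, we have $\dist(P(\mathbf Y),P(\mathbf Y^\lz))\to0$ in probability. The same holds for $(A_0,B_0)$ and $(A_0^\lz,B_0^\lz)$.
\end{proposition}

\begin{proof}
Take $\mathbf Y'$ from Lemma \ref{lem:lip}, and let $\Sigma_i'$ be the covariance of its row $i$. Lemma \ref{lem:norm}(2) gives $\|\mathbf Y-\E\mathbf Y-\mathbf Y'\|\prec\delta^{1/2}$. Let $\Sigma_i^\lz=\Cov(\mathbf y_i^\lz)$. By Cauchy-Schwarz and Proposition \ref{prop:mom}, $d\|\Sigma_i'-\Sigma_i^\lz\|\prec\delta^{1/2}$.

Write the centered rows of $\mathbf Y^\lz$ as $(\Sigma_i^\lz)^{1/2}\gamma_i'$, with independent standard Gaussian vectors $\gamma_i'$. Let $\mathbf G$ be the matrix with rows $(\Sigma_i')^{1/2}\gamma_i'$. Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|$. So Lemma \ref{lem:norm}(3) and Proposition \ref{prop:mom} give $\|\mathbf Y^\lz-\E\mathbf Y-\mathbf G\|\prec\delta^{1/4}$.

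All these matrices have norm $O_\prec(1)$ by Lemma \ref{lem:norm}. Hence, up to $o(1)$ in operator norm, $P(\mathbf Y)$ equals $P(\E\mathbf Y+\mathbf Y')$ and $P(\mathbf Y^\lz)$ equals $P(\E\mathbf Y+\mathbf G)$. Because of its support, $\mathbf Y'$ satisfies \eqref{eq:rows} with $v=d^{2\eps-1/2}$ and $L=d^{3\eps}$. The polynomial $P(\E\mathbf Y+\cdot)$ has size $d^{o(1)}$. We apply Theorem \ref{th:rows}, with a constant multiple of $N$ in place of $N$. For $\eps$ small enough, $L^Cv^c\to0$.

For $(A_0,B_0)$ the proof is the same, as its first two moments are exactly those of $(A_0^\lz,B_0^\lz)$.
\end{proof}

\subsection{A property of the profiles}

The recursion $\mathcal E_k$ is not a polynomial, because of the entry-wise products. The next two lemmas show that it is close to one.

\begin{lemma}\label{lem:schur}
Let $A,B$ be supported on $\mathcal S_{k-1}$ and independent of the Gaussian matrices of layer $k$. Let $T$ be a deterministic matrix with entries bounded by $\delta$ on $\mathcal S_k$. Then w.o.p.
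$$\Big\|T\circ\frac{W_k^\lz A}{\sqrt d}\Big\|\le C\delta\|A\|,\qquad\Big\|T\circ\frac{s_kB}d\Big\|\le C\delta\|B\|,\qquad\|\mathcal E_k(f;A,B)\|\le C\big(1+\|A\|+\|B\|\big).$$
\end{lemma}

\begin{proof}
All these matrices are supported on $\mathcal S_k$. Given $A$, the first one has independent Gaussian rows with covariance at most $C\delta^2\|A\|^2/d$, and we use Lemma \ref{lem:norm}(3). The rows of the second one have norm at most $C\delta\|B\|/\sqrt d$, and we use Lemma \ref{lem:norm}(1). The other Gaussian terms of $\mathcal E_k$ have row covariances $O(1/d)$, since $\|q_{k-1}\|+\|R_k^{ii}\|\le Cd$. The last term has entries $O(1/d)$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $m\in\{1,2\}$ and $\eps>0$. For $N$ large, there is a matrix $\tilde\Theta$ that differs from $\Theta_k^m(f)$ by at most $\eps$ on $\mathcal S_k$, and such that $\tilde\Theta\circ M=\frac1p\sum_{t=1}^pC_tMC_t'$ for all $M$. Here $p=\lceil\log^2N\rceil$, and $C_t,C_t'$ are diagonal matrices of norm at most $\log N$.
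\end{lemma}

\begin{proof}
We have $\Lambda_k(i,j)=\langle a_i,b_j\rangle$, where $a_i$ is row $i$ of $s_k/\sqrt d$ and $b_j$ is column $j$ of $q_{k-1}/\sqrt d$. These vectors are bounded. The function $\theta_m(f,\cdot)$ is continuous on a fixed compact interval that contains the entries of $\Lambda_k$ on $\mathcal S_k$. Approximate it there within $\eps/2$ by a polynomial $\pi$. Direct sums of tensor powers give $\pi(\Lambda_k(i,j))=\langle a_i',b_j'\rangle$, with $|a_i'|,|b_j'|\le C_\eps$.

We then use a random projection as in \cite{JL}. For independent standard Gaussian vectors $\gamma_t$, let $\tilde\Theta(i,j)=\frac1p\sum_t\langle a_i',\gamma_t\rangle\langle b_j',\gamma_t\rangle$. By Bernstein's inequality, with probability at least $1-CpN^2e^{-c_\eps p}>0$, all these entries are within $\eps/2$ of their means and all the scalar products are bounded by $\log N$. We fix one such realization.
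\end{proof}

\subsection{Conclusion}

We prove Theorem \ref{th:main}. Fix a finite set $\mathcal F$ of activations that contains all the $h_k$ and $\bar h_k^{\,2}$.

\emph{Bounds on the norms.} By Lemma \ref{lem:norm}(3), the norms of $B_0^\lz$ and of the $W_k^\lz/\sqrt d$ are bounded w.o.p. Proposition \ref{prop:one}, applied to Gram matrices, transfers this to $A_0$ and $B_0$. For $k\ge1$, we condition on $X_{k-1}$, which is typical by Proposition \ref{prop:typ}. Proposition \ref{prop:one} and Lemma \ref{lem:schur} then bound the norms in layer $k$ by $C(1+\|A_{k-1}\|+\|B_{k-1}\|)$. By induction, all the norms in the network are bounded by a constant with probability tending to one.

\emph{Hybrid networks.} For $0\le k\le k_0$, let $\mathcal M_k$ be the following family. Its layers $0,\dots,k$ are those of the true network. Each layer $m>k$ consists of $W_m^\lz/\sqrt d$ and of the matrices $\mathcal E_m(f;A,B)$, where $A,B$ come from layer $m-1$ of the same family. Let $\mathcal M_{-1}$ be the Gaussian model. By Lemma \ref{lem:schur}, the norms are bounded in all these families. Since $\mathcal M_{k_0}$ is the true network, it suffices to show that $\mathcal M_k$ and $\mathcal M_{k-1}$ are strongly equivalent for each $k\ge0$.

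These two families have the same layers below $k$. Their layers above $k$ are the same affine function of layer $k$. Fix a symmetric polynomial $P$ of bounded degree and size, and fix $\eps>0$. In each layer $m>k$, we replace the multipliers of $W_m^\lz A$ and of $s_mB$ by the approximations of Lemma \ref{lem:rank}. This preserves the supports. By Lemma \ref{lem:schur} and induction on $m$, it changes the value of $P$ by at most $C\eps$ in norm, in both families, with probability tending to one. The constant $C$ does not depend on $\eps$.

We now condition on the layers below $k$ and on the Gaussian matrices of the layers above $k$. The modified value of $P$ is then a symmetric polynomial in the matrices of layer $k$, and it is the same polynomial for both families. Its degree is bounded, and with probability tending to one its size is at most $(\log N)^C$. Moreover $X_{k-1}$ is typical if $k\ge1$. So Proposition \ref{prop:one} applies, and
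$$\dist\big(P(\mathcal M_k),P(\mathcal M_{k-1})\big)\le2C\eps+o(1)$$
in probability. As $\eps$ is arbitrary, Theorem \ref{th:main} is proved. \qed

\subsection{Counting the outliers}\label{sec:out}

\begin{proof}[Proof of Corollary \ref{cor:count}]
By Theorem \ref{th:main}, it suffices to treat $Y_k^\lz(f)$. The rows of $s_kB/d$ have squared norm at most $C\|B\|^2/d$. The rows of the other terms of $Y^{\rm def}$ have expected squared norm $O(1/d)$. So $\|Y^{\rm def}\|_2^2=O(N/d)$ in probability, in every layer.

For deterministic $M$, we have $\E\|\Theta_k^1(f)\circ W_k^\lz M\|_2^2\le Cd\|M\|_2^2$. By induction, $\|Y_k^\lz(f)-Y_k^{\rm bulk}(f)\|_2^2=O(N/d)$ in probability. The Hoffman-Wielandt inequality for singular values gives the first claim. Under the assumptions of the second claim, $Y_k^\lz(f)=Y_k^{\rm bulk}(f)$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:band}]
Here $\Lambda=\Lambda_1$ has entries $(1-|i-j|/d)_+$, where $|i-j|$ is the periodic distance. The only non-zero coefficient of $f$ is $\theta_3=6$. Thus
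$$Y_1^\lz(f)=Z\pm\mu\Lambda/d,\qquad Z=\sqrt{6/d}\ \Lambda^{\circ3/2}\circ Z_{1,3}.$$
The variances of $Z$ have the same sum along each row and column, and this sum tends to $3$. So the eigenvalue distribution of $H=H(Z)$ tends to the semicircle law of variance $3$ \cite{Shl}. By (G) and concentration, $\|H\|\to2\sqrt3$.

The circulant matrix $\mu\Lambda/d$ has eigenvalues
$$\mu_p=\mu\Big(\frac{\sin(\pi pd/N)}{d\sin(\pi p/N)}\Big)^2,\qquad -N/2<p\le N/2.$$
For fixed $\eps$, only $O(N/d)$ of them exceed $\eps$. This gives the quarter-circle law. It also shows that, up to an error $\eps$ in norm, $H(\pm\mu\Lambda/d)=OMO^t$. Here $O$ is an isometry with $O(N/d)=o(d)$ columns, and $M$ is diagonal, with entries $\mu_p$ and $-\mu_p$ for the $\mu_p>\eps$.

Let $z=x+3/x$. Let $\varphi$ be bounded, Lipschitz and equal to $y\mapsto1/(z-y)$ near $[-2\sqrt3,2\sqrt3]$. The law of $H$ is invariant under conjugation by sign matrices, by shifts, and by the exchange of the two blocks. So $\E\varphi(H)$ is a scalar matrix, and the scalar tends to the Stieltjes transform of the semicircle law at $z$, which is $1/x$.

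For a unit vector $u$, the variable $u^t\varphi(H)u$ is $O(d^{-1/2})$-Lipschitz in $Z_{1,3}$. Gaussian concentration on a net of $e^{o(d)}$ points shows that $J=O^t(z-H)^{-1}O$ satisfies $\|J-x^{-1}I\|\to0$ in probability.

Since $z-H$ is positive definite with probability tending to one, the number of eigenvalues of $H+OMO^t$ above $z$ equals the number of eigenvalues of $J^{1/2}MJ^{1/2}$ above one. It thus lies between the numbers of $\mu_p$ above $x+o(1)$ and above $x-o(1)$. Multiplied by $d/N$, both numbers converge to the announced Lebesgue measure, which is continuous in $x$. We let $\eps\to0$, and Theorem \ref{th:main} transfers the count to $Y_1(f)$.
\end{proof}

\end{document}
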